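\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}}

\title{\bfseries How Much Can a Verified Predictor Prune?\\ An Exact Safety Threshold for Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In verified pruning, an untrusted predictor proposes to discard part of an NP-hard instance, and a polynomial-time verifier accepts only if the optimum grows by at most a factor $\rho$. We determine the best possible $\rho$ for Set Cover with frequency $f$, over a wide range of sizes of the reduced instance. Let $k$ be the optimum under unit costs. Keeping the support of an optimal LP solution uses no prediction and leaves at most $fk$ sets, and we show that it achieves $\rho=f-1$. Our main theorem says that this is optimal even against far larger budgets. For every $f\ge5$, unless $\collapse$, no verified pruning that leaves $O(k^{(f+5)/8})$ sets achieves a constant $\rho<f-1$. This holds for every certificate language and for predictors of unlimited computational power. Since $O(k^{f-1})$ sets suffice for $\rho=1$, a bound we also show to be tight, both the slightest improvement over the LP support and exactness require $k^{\Theta(f)}$ surviving sets. The proof combines hard vertex cover instances with a construction of Ruzsa--Szemer\'edi type, without losing any of the hardness gap.
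\end{abstract}

\section{Introduction}

\subsection{Motivation}
A common use of machine learning in combinatorial optimization is to delete the variables that a model considers useless and hand the rest to an exact solver \citep{lauri}. The CASP framework of \citet{casp} gives this practice a worst-case guarantee. Each deletion comes with a certificate that a verifier checks, and a pruning is called $\rho$-safe if it inflates the optimum by at most $\rho$. The premise is that naming a part of the instance to ignore is easier than finding a solution.

The certificates exhibited by \citet{casp} are classical reductions. For their leading example, Set Cover in which each element lies in at most $f$ sets, the unconditional safety factor is $f$, which LP rounding attains without an exact solver. They ask for certificates that stay meaningful when $f$ is large, and for certificates that preserve the optimum when the LP is not integral. Both requests are cases of a more basic question. \emph{With the best possible verifier and a perfect predictor, how small can the reduced instance be, and at what loss?}

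Known lower bounds say little about this. The surviving sets form a cover, so hardness of approximation prevents an efficient algorithm from leaving much fewer than $f\cdot\OPT$ of them. It does not exclude leaving $\OPT^2$ sets at a loss of one percent. Nor does it constrain a predictor that already knows the optimum and only has to convince the verifier.

\subsection{Our approach}
We treat a pruning as a proof about a hidden string. Suppose a formula has a unique satisfying assignment, whose hash is one of $t$ values. We build a Set Cover instance with a pool $X$ of shared sets and, for each hash value, a batch of private sets. The batch of the true value cannot be deleted without multiplying the optimum by nearly $f-1$. A pruning with few survivors must delete most of some batch, and its certificate then proves that the corresponding value is not the true one. Repeating this step yields short refutations of unsatisfiable formulas.

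The difficulty is to get two things at once. The number of hash values must be $|X|^{\Omega(f)}$, so each element has to use its $f-1$ shared sets to spell out a long name. The loss must be nearly $f-1$, so the same $f-1$ sets must also form an edge of an optimally hard vertex cover instance. We let every shared set do both jobs. The name is spread over the sets in such a way that each set alone looks nearly uniformly random, and the cost of naming becomes negligible.

\subsection{Contributions}
Write $k$ for the optimum of a unit-cost instance. All lower bounds assume $\mathrm{coNP}\not\subseteq\mathrm{NP}/\mathrm{poly}$.
\begin{enumerate}
\item \textbf{An exact threshold for all certificate systems.} For $f\ge5$, no verified pruning with $O(k^{(f+5)/8})$ survivors is $\rho$-safe for a constant $\rho<f-1$ (Theorem~\ref{thm:main}). This is the main result.
\item \textbf{A matching certificate without predictions.} The support of any optimal LP solution is $(f-1)$-safe for arbitrary costs, and has at most $fk$ sets for unit costs (Theorem~\ref{thm:lp}).
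\item \textbf{The price of exactness.} For $f\ge3$, no verified pruning preserves the optimum with $O(k^{f-1-\varepsilon})$ survivors, so the classical exponent $f-1$ is optimal (Theorem~\ref{thm:exact}).
\end{enumerate}

\section{Related Work}
\paragraph{Predictions and learned pruning.}
Most work on offline approximation with predictions bounds the ratio in terms of the error of a predicted solution \citep{antoniadis,cohenaddad}. Our model is that of \citet{casp}, in which safety may not depend on the prediction being right. \citet{kuhnle} proves a barrier of similar flavor for monotone submodular maximization, where pruning cannot beat $1-1/e$. That proof hides a solution behind an oracle, whereas our instances are given explicitly.

\paragraph{Exact and lossy kernels.}
Set Cover with frequency $f$ is $f$-Hitting Set with the roles of sets and elements exchanged. In our terminology, \citet{abukhzam} gives an exact kernel with $O(k^{f-1})$ sets. Within the lossy kernelization framework of \citet{lossy}, \citet{fomin} use the LP support to obtain $fk$ sets at a loss of $f-1+1/f$. Theirs is the closest upper bound to ours, and Theorem~\ref{thm:lp} sharpens it to the optimal constant.

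\citet{dell} exclude exact compressions to $O(k^{f-\varepsilon})$ bits, which gives no superlinear bound on the number of sets. Indeed, \citet{shengxiao} recently obtained a randomized exact kernel with $O(k\log^3k)$ sets by re-encoding the instance with new sets. Our theorems separate pruning from such re-encoding. Sheng and Xiao also exclude $O(k^{f-1-\varepsilon})$ sets for exact \emph{subhypergraph} kernels, in which a retained element keeps all the sets that contain it. Pruning is not subject to that restriction, and the extra sets in their hard instances can be pruned by domination. We know of no earlier superlinear lower bound on the number of survivors of lossy pruning at fixed frequency.

\paragraph{Tools.}
We use the NP-hardness of approximating vertex cover in $r$-uniform hypergraphs within $r-\varepsilon$ for $r\ge4$, due to \citet{km}, which improves the factor $r-1-\varepsilon$ of \citet{dgkr}. Lemma~\ref{lem:tests} composes two devices from the study of graphs with large induced matchings \citep{rs}: the convexity argument of \citet{behrend}, in the form used by \citet{ams}, and the periodic layering of \citet{fischer}. Lemma~\ref{lem:elim} is a nondeterministic relative of the theorem of \citet{sivakumar} on membership comparability, and it uses the isolation lemma of \citet{vv}.

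\section{The Pruning Framework}
A Set Cover instance $I$ consists of a universe, an indexed family $\mathcal S$ of subsets that covers it, and nonnegative costs. Throughout, every element lies in at most $f$ sets, and $f$ is a constant. For $F\subseteq\mathcal S$, let $\OPT(I|F)$ be the least cost of a cover drawn from $F$, or $\infty$ if there is none. The LP relaxation minimizes $\sum_Sc_Sx_S$ subject to $x\ge0$ and $\sum_{S\ni e}x_S\ge1$ for all elements $e$. Its value is $\LP(I)$. The \emph{density} of a subset of a finite set is its uniform measure.

\subsection{Schemes, safety, and budget}
\begin{definition}[Verified pruning scheme]\label{def:scheme}
A \emph{scheme} is a polynomial-time predicate $V(I,F,w)$, possibly with polynomial advice, where $F\subseteq\mathcal S$ is the family of survivors and $w$ is a witness of polynomial length. It is \emph{$\rho$-safe} if
\[
V(I,F,w)=1\quad\Longrightarrow\quad\OPT(I|F)\le\rho\,\OPT(I).
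\]
It has \emph{budget} $g$, a nondecreasing function, if every unit-cost instance $I$ has an accepted pair $(F,w)$ with $|F|\le g(\OPT(I))$.
\end{definition}

The accepted pair only has to exist, so the predictor is computationally unbounded. The definition includes every CASP certificate system whose accepted prunings are $\rho$-safe. A sequence of certificates is a single witness. If sets are fixed into the solution, we count them as survivors, which adds at most $\rho k$ to the budget. The definition also includes a trained deterministic pruner of polynomial size that is always $\rho$-safe but produces no certificates: the advice holds its weights, and $V$ accepts exactly its output.

\subsection{Core theorems}
We begin with what can be done without a predictor.

\begin{theorem}[The LP support is $(f-1)$-safe]\label{thm:lp}
Let $f\ge2$, let $x$ be any optimal LP solution, and let $F=\{S:x_S>0\}$. Then $\OPT(I|F)\le(f-1)\OPT(I)$. For unit costs, $|F|\le f\,\LP(I)$.
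\end{theorem}

For $f=2$ this recovers the theorem of \citet{nt} that vertices of LP value zero can be avoided. The size bound is known; see \citet{fomin}. The complementary-slackness certificate of \citet{casp} retains the LP support, so it too is $(f-1)$-safe, with no assumption about integer optima. The main theorem shows that no other certificate does better.

\begin{theorem}[No scheme beats the LP support]\label{thm:main}
Let $f\ge5$ and $\rho<f-1$. Unless $\collapse$, no $\rho$-safe scheme has budget $O(k^{(f+5)/8})$.
\end{theorem}

The exponent is within a factor $8$ of the best possible, because of the other end of the trade-off.

\begin{theorem}[Budget of exact pruning]\label{thm:exact}
Let $f\ge3$ and $0<\varepsilon<1$.
\emph{(i)} \textup{(After \citealp{abukhzam}.)} A $1$-safe pruning with budget $O(k^{f-1})$ can be computed in polynomial time.
\emph{(ii)} Unless $\collapse$, no $1$-safe scheme has budget $O(k^{f-1-\varepsilon})$.
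\end{theorem}

Together these results give the following picture.

\begin{corollary}[Safety threshold]\label{cor:threshold}
Let $f\ge5$, and let $\rho^\star(\sigma)$ be the infimum of the safety factors of schemes with budget $O(k^\sigma)$. Unless $\collapse$,
\[
\rho^\star(\sigma)=f-1\quad\text{for }1\le\sigma\le\frac{f+5}{8},
\qquad\qquad
\rho^\star(\sigma)=1\quad\text{for }\sigma\ge f-1 .
\]
\end{corollary}

At frequency $75$, for example, a perfect predictor that may keep $k^{10}$ sets has the same worst-case safety factor as the LP support, which keeps $75k$.

\section{From Pruning to Elimination}
A \emph{query} with $t$ candidates, where $t$ is a power of two, is a Boolean circuit $\Phi(j,w)$ whose first input ranges over $[t]\cong\{0,1\}^{\log t}$. Candidate $j$ is \emph{live} if $\Phi(j,\cdot)$ is satisfiable, and \emph{sole} if it is the only live candidate. Call a function $t(n)\ge2$ \emph{admissible} if its values are powers of two and it is polynomially bounded and computable in time polynomial in $n$.

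\begin{lemma}[Eliminating one candidate is hard]\label{lem:elim}
Let $t(n)$ be admissible. Suppose there is a nondeterministic $\mathrm{poly}(n)$-time algorithm with polynomial advice that, for all large $n$ and all queries of size at most $n$ with $t(n)$ candidates, outputs a candidate on some branch and never outputs a sole candidate. Then $\collapse$.
\end{lemma}

The following object turns a scheme into such an algorithm. From now on $r=f-1$. A set \emph{meets} a tuple if it contains one of its entries, and \emph{spans} the tuple if it contains all of them.

\begin{definition}[Selector]\label{def:selector}
An \emph{$\varepsilon$-selector} for a query is a finite set $X$ with families $E_1,\dots,E_t\subseteq X^r$ such that, whenever $i$ is sole:
\begin{itemize}
\item[\textup{(S1)}] some subset of $X$ of density at most $1/r+3\varepsilon$ meets every tuple of $\bigcup_{j\ne i}E_j$;
\item[\textup{(S2)}] every subset of $X$ of density at least $4\varepsilon$ spans a tuple of $E_i$.
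\end{itemize}
\end{definition}

Thus all the families but one can be covered together with about $|X|/r$ points, while the remaining family alone needs almost all of $X$. Which family is the exception depends on the unknown sole candidate.

\begin{theorem}[Selectors with many candidates]\label{thm:selector}
Let $r\ge4$ and let $1/\varepsilon\ge2$ be an integer. There are an admissible $t(n)$ and a $\mathrm{poly}(n)$-time algorithm that, for large $n$, builds an $\varepsilon$-selector for every query of size at most $n$ with $t(n)$ candidates. The set $X$ depends only on $n$, and as $n\to\infty$,
\[
|X|\to\infty\qquad\text{and}\qquad t(n)\big/|X|^{(r-2)/8}\to\infty .
\]
\end{theorem}

Theorem~\ref{thm:main} follows by giving each family $E_j$ about $\varepsilon|X|$ private sets that cover it (Appendix~\ref{app:main}).

\section{Constructing the Selector}\label{sec:construction}
The construction has two ingredients. \emph{Locks} supply the gap $r$, and \emph{tests} distinguish candidates from one another. Every $o(1)$ below is uniform in the candidates and inputs concerned.

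\subsection{Locks}
Write $\tau(H)$ for the size of a minimum vertex cover of a hypergraph $H$. We use the following hardness result in its gap form.

\begin{fact}[{\citealp[Theorem~1.7 and Remark~1.8]{km}}]\label{fact:km}
For $r\ge4$ and $\eta>0$ there are a constant $d$ and a polynomial-time map from circuits to pairs $(H,b)$, where $H$ is an unweighted $r$-uniform hypergraph of maximum degree at most $d$ and $b$ is a positive integer, such that $\tau(H)\le b$ if the circuit is satisfiable and $\tau(H)\ge(r-\eta)b$ otherwise.
\end{fact}

We need several such instances to be hard simultaneously.

\begin{lemma}[Locks]\label{lem:locks}
Fix $r\ge4$, $\varepsilon\in(0,1)$ and $M\ge1$. For each $n$ there is a set $W$ with $n\le|W|\le\mathrm{poly}(n)$, and there are $\mathrm{poly}(n)$-time maps $\psi\mapsto L_c(\psi)\subseteq W^r$, for $c\in[M]$ and circuits $\psi$ of size at most $2n$, with the following properties.
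\begin{itemize}
\item[\textup{(i)}] If $\psi$ is satisfiable, some subset of $W$ of density at most $1/r$ meets every tuple of $L_c(\psi)$.
\item[\textup{(ii)}] Let $C\subseteq[M]$, and let $\psi_c$ be unsatisfiable for each $c\in C$. Then every subset of $W^C$ of density at least $\varepsilon$ contains $v^1,\dots,v^r$ with $(v^1_c,\dots,v^r_c)\in L_c(\psi_c)$ for all $c\in C$.
\end{itemize}
\end{lemma}

\begin{remark}[Dependence on Fact~\ref{fact:km}]
Fact~\ref{fact:km} enters only through the density $1/r$ in (i). The older theorem of \citet{dgkr}, in the bounded-degree form stated by \citet[Theorem~5]{gl}, gives any density above $1/(r-1)$. With it, the same proof yields Theorem~\ref{thm:main} for all $\rho<f-2$.
\end{remark}

\subsection{Tests}
The next lemma gives a nearly linear number of balanced functions on a domain, such that any point can be singled out by four of them, each of which is individually typical.

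\begin{lemma}[Isolating functions]\label{lem:tests}
For $Q=2^L\to\infty$ one can construct in time $\mathrm{poly}(Q)$ a multiset $\G$ of at most $Q^{1+o(1)}$ functions $\{0,1\}^L\to\{-1,0,1\}$, each given by a circuit of size $\mathrm{poly}(L)$, such that:
\begin{itemize}
\item[\textup{(i)}] $\G$ is invariant under $g\mapsto-g$, and $\Pr_{g\in\G}[g(x)=1]$ has the same value $p=\frac12-o(1)$ for all $x$;
\item[\textup{(ii)}] for every $x$ there is a random quadruple $(g_1,\dots,g_4)$, each entry uniform on $\{g\in\G:g(x)=1\}$, such that with probability $1-o(1)$ we have $\min_bg_b(x')\le0$ for all $x'\ne x$ simultaneously.
\end{itemize}
\end{lemma}

\subsection{The construction}
\paragraph{Constants.} Set $\gamma=1/(50r^2)$ and $h=r(\varepsilon^{-2}+1)$. Choose a multiple $K$ of $8$ so large that $\beta=(h+2)/\sqrt K$ satisfies
\begin{equation}\label{eq:K}
\frac{3r\beta}{\gamma\sqrt\varepsilon}\le\frac{\varepsilon^r}{2}.
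\end{equation}
Put $M=2^K/\varepsilon$. For an integer $s$ define
\[
N=K(r-1)^s,\qquad D=\frac{(2r-1)N}{8},\qquad \Lambda=MK+2hK+\sum_{q=0}^s2K(r-1)^q .
\]
The last sum is at most $2N(r-1)/(r-2)$. Hence $(r-2)(\Lambda+1)/8$ is at most $(2r-2)N/8$ plus a quantity independent of $s$, and we can fix $s$ so large that
\begin{equation}\label{eq:rate}
D>\frac{r-2}{8}(\Lambda+1).
\end{equation}
None of these constants depends on $n$.

\paragraph{Candidates, tests, and keys.} Take $W$ from Lemma~\ref{lem:locks}, and let $Q$ be the least power of two with $Q\ge|W|^M$. The candidates are the polynomials of degree less than $D$ over $\mathbb F_Q$, so $t=Q^D$ is admissible. Take $\G$ from Lemma~\ref{lem:tests}, with domain $\mathbb F_Q$, and fix $\Xi\subseteq\mathbb F_Q$ of size $\log_2Q$.

A \emph{test} is a pair $(\xi,g)\in\T=\Xi\times\G$. Its value at a candidate $j$ is $g(j(\xi))$, and its negation is $(\xi,-g)$. For a list $P$ of tests, $P(j)$ denotes the average of their values at $j$. A \emph{key} is a list $T\in\T^K$, and it \emph{fits} $j$ if $T(j)=1$. Let $\Phi_T$ be the circuit
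\[
\Phi(j,w)\wedge[\,T\text{ fits }j\,].
\]
It has size at most $n+\mathrm{polylog}(n)\le2n$, and it is satisfiable exactly when $T$ fits a live candidate.

\paragraph{Points.} A \emph{record} is a sequence of \emph{slots}, each of which is a list of tests. There are $h$ \emph{link slots} of length $2K$ and, for each $q=0,\dots,s$, one \emph{stage slot} of length $2K(r-1)^q$. Let $Z$ be the set of records, and define
\[
\bias_j(z)=\sum_{\text{slots }P\text{ of }z}|P(j)|,
\qquad\qquad
X=(\T^K\times W)^M\times Z .
\]
A point $x=((T_c,v_c)_{c\in[M]},z)$ thus consists of $M$ keys, $M$ lock vertices, and a record. It \emph{flags} candidate $j$ if $\bias_j(z)>\gamma$ or if none of its keys fits $j$. If it does not flag $j$, let $c(x,j)$ be the first position whose key fits $j$.

\paragraph{Tuples.} A tuple $(x^1,\dots,x^r)$ belongs to $E_i$ if, for every candidate $j\ne i$, one of the following holds:
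\begin{itemize}
\item[(a)] some $x^l$ flags $j$;
\item[(b)] no $x^l$ flags $j$, all $r$ points have the same position $c=c(x^l,j)$ and the same key $T$ at that position, and their lock vertices satisfy $(v^1_c,\dots,v^r_c)\in L_c(\Phi_T)$.
\end{itemize}

\subsection{Finding tuples in dense sets}
Property (S1) will be nearly immediate. The work lies in (S2), where we must find a tuple of $E_i$ inside an arbitrary dense set. We let the $r$ points share all keys that do not fit $i$. The locks of those keys come from unsatisfiable circuits, so Lemma~\ref{lem:locks}(ii) supplies the lock vertices. The keys that do fit $i$ are drawn independently for each point, and we must arrange that every other candidate that fits one of them is flagged.

Let $\mu_i$ be the uniform distribution on tests with value $1$ at $i$. Let $\nu_i$ be the distribution on records whose slots are independent, each uniform subject to half of its tests having value $1$ at $i$ and the other half having value $-1$. A key that is private to one point looks like fresh randomness to the others, so they can hide its tests in their records. The next lemma exploits this.

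\begin{lemma}[Relay]\label{lem:relay}
Fix a candidate $i$ and $m\le\varepsilon^{-2}$. Give each $l\in[r]$ its own $m$ keys, with all their tests drawn independently from $\mu_i$. One can sample records $z^1,\dots,z^r$ jointly with these keys so that:
\begin{itemize}
\item[\textup{(i)}] for each $l$, the record $z^l$ has law $\nu_i$ and is independent of the keys given to $l$;
\item[\textup{(ii)}] with probability $1-o(1)$, every $j\ne i$ that one of the $rm$ keys fits satisfies $\sum_l\bias_j(z^l)\ge1/(16r)$.
\end{itemize}
\end{lemma}

The sampled records need not lie in the given dense set, but they lie close to it. Let $\dist(z,z')$ be the sum, over the slots, of the fraction of positions of the slot in which $z$ and $z'$ differ. Test values lie in $[-1,1]$, so
\begin{equation}\label{eq:lip}
|\bias_j(z)-\bias_j(z')|\le2\,\dist(z,z')\qquad\text{for all }j .
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
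\emph{(i)} For uniform $z\in Z$ and any $j$, $\E\,\bias_j(z)\le\beta$.
\emph{(ii)} For large $n$, any $i$, and any $B\subseteq Z$ of density at least $\varepsilon$, we have $\E_{z\sim\nu_i}\dist(z,B)\le3\beta/\sqrt\varepsilon$.
\end{lemma}

Because the stage slots grow geometrically, $\beta$ does not depend on $s$. This is what allows $s$ to be chosen last, so that the keys take up a negligible part of a point and \eqref{eq:rate} holds. Appendix~\ref{app:selector} combines the four lemmas into a proof of Theorem~\ref{thm:selector}.

\subsection{Discussion and limitations}
The lower bounds are asymptotic and worst-case, and their constants are large. They leave room for predictors to help on particular distributions. They concern reductions after which a deleted set stays deleted, so they do not apply to re-encoding or to methods that bring sets back after seeing a solution. They also measure safety in terms of $f$ alone. If every set has at most $\Delta$ elements, the greedy analysis of \citet{chvatal}, applied to the survivors, shows that the LP support is $(1+\ln\Delta)$-safe as well.

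\section{Conclusion}
For Set Cover with frequency $f\ge5$, the best worst-case safety factor of verified pruning is $f-1$ at every budget from $fk$ to $O(k^{(f+5)/8})$, and a single LP solve attains it. No choice of certificates and no amount of predictive power changes this value, unless $\collapse$. It remains open where between the exponents $(f+5)/8$ and $f-1$ the factor starts to fall, and what the threshold is for $f\in\{3,4\}$.

\appendix
\section{Proofs}
The proofs follow the order of the statements. We often view an instance as a hypergraph whose vertices are the sets and whose edges are the elements. An edge consists of the at most $f$ sets containing the element, and covers become vertex covers.

\subsection{Proof of Theorem~\ref{thm:lp}}
Let $y$ be an optimal dual solution. Then $\sum_{e\ni v}y_e\le c_v$ for every vertex $v$. By complementary slackness, equality holds for $v\in F$, and $\sum_{v\in e}x_v=1$ whenever $y_e>0$. For unit costs,
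\[
|F|=\sum_ey_e|e\cap F|\le f\,\LP(I).
\]

Let $S$ be an optimal cover and put $T=(S\cap F)\cup\{v:x_v\ge1/(f-1)\}\subseteq F$. An edge missed by $S\cap F$ has a vertex outside $F$. Its LP mass therefore lies on at most $f-1$ vertices, one of which is in $T$. So $T$ is a cover. Moreover
\[
c(T)=\sum_ey_e|e\cap T|,\qquad c(S)\ge\sum_ey_e|e\cap S|,
\]
so it suffices to show $|e\cap T|\le(f-1)|e\cap S|$ when $y_e>0$. Since $|e\cap S|\ge1$ and $f\le2(f-1)$, this can fail only if $|e\cap T|=f$ and $|e\cap S|=1$. In that case the $f-1$ vertices of $e\setminus S$ each have value at least $1/(f-1)$, and the remaining vertex has positive value. This contradicts $\sum_{v\in e}x_v=1$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Lemma~\ref{lem:elim} and Theorem~\ref{thm:selector}, both proved below. Let $V$ be a $\rho$-safe scheme with the stated budget. Put $r=f-1$, and choose $\varepsilon$, the reciprocal of an integer, with $\rho(1/r+5\varepsilon)\le1-5\varepsilon$. Given a query, build the selector of Theorem~\ref{thm:selector}.

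\emph{The instance.} Partition $X$ into $\lceil\varepsilon|X|\rceil$ cells of size at most $1/\varepsilon$. The unit-cost instance $I$ has one vertex for each point of $X$, and one \emph{private} vertex $(j,C)$ for each candidate $j$ and cell $C$. Each tuple $(x^1,\dots,x^r)\in E_j$ gives the edge $\{x^1,\dots,x^r,(j,C)\}$, where $C$ is the cell of $x^1$. Edges have size at most $f$, and $\OPT(I)\le|X|$.

\emph{The algorithm.} We have $(f+5)/8=1+(r-2)/8$. By Theorem~\ref{thm:selector}, for large $n$ the budget at $|X|$ is therefore less than $\varepsilon^2t|X|$. So $V$ accepts some $(F,w)$ with $|F|<\varepsilon^2t|X|$. Guess and check such a pair. Output a candidate $i$ with fewer than $\varepsilon^2|X|$ private vertices in $F$, which exists by averaging.

\emph{The output is not sole.} Suppose it is. The set from (S1), together with all private vertices of $i$, is a cover. Hence for large $n$,
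\[
\OPT(I)\le(1/r+3\varepsilon)|X|+\lceil\varepsilon|X|\rceil\le(1/r+5\varepsilon)|X| .
\]
Now let $S\subseteq F$ be a cover, and let $Y$ be the union of the cells $C$ with $(i,C)\in F$. Then $|Y|<\varepsilon|X|$, and $(S\cap X)\cup Y$ meets every tuple of $E_i$. By (S2) its complement has density less than $4\varepsilon$. Thus $|S|>(1-5\varepsilon)|X|\ge\rho\,\OPT(I)$, contradicting $\rho$-safety.

Lemma~\ref{lem:elim} now gives $\collapse$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}
\emph{(i)} We include the sunflower and crown argument to confirm that it gives a pruning in the sense of Definition~\ref{def:scheme}. Assume unit costs and at least one edge, and put $\kappa=\lfloor f\,\LP(I)\rfloor$, so that $k\le\kappa\le fk$.

For each subset $Y$ of an edge, choose a maximal disjoint family among the sets $e\setminus Y$ with $e\supsetneq Y$. If the family has more than $\kappa$ members, replace all edges containing $Y$ by the single edge $Y$. This lowers the number of edges and does not change the covers of size at most $\kappa$. When no such step applies, for each $Y$ some set of at most $f\kappa$ vertices outside $Y$ meets all edges $e\supsetneq Y$.

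Let $\mathcal W$ consist of all edges of size less than $f$, together with a maximal family of edges of size $f$ no two of which share $f-1$ vertices. Let $n_a$ be the largest number of members of $\mathcal W$ containing a common $a$-set. Then $n_{f-1}\le2$ and $n_a\le1+f\kappa\,n_{a+1}$, so $|\mathcal W|=n_0=O(k^{f-1})$.

Call a vertex \emph{outer} if it lies in no member of $\mathcal W$. By maximality, an edge through an outer vertex $v$ has the form $\{v\}\cup Y$, where $Y$ is an $(f-1)$-subset of a member of $\mathcal W$. Join $v$ to each such $Y$, and take a maximum matching in the resulting bipartite graph. Let $C$ be the set of outer vertices reachable by alternating paths, possibly of length zero, from unmatched outer vertices. Every neighbor $Y$ of $C$ is matched into $C$.

If an optimal cover $S$ misses such a $Y$, it contains the partner of $Y$. Replacing $S\cap C$ by one vertex from each missed $Y$ therefore gives an optimal cover that avoids $C$. Delete $C$. The remaining outer vertices are matched, so at most $2f|\mathcal W|$ vertices survive.

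\emph{(ii)} Let $r=f-1$, let $Q$ be the least power of two with $Q\ge n^{\lceil r/\varepsilon\rceil}$, and take $[Q]^r$ as the set of candidates. Given a query $\Phi$, for $l\in[r]$ and $a\in[Q]$ convert $\Phi(j,w)\wedge[j_l=a]$ into an equisatisfiable 3-CNF with $m=O(n)$ clauses. The standard reduction gives a graph on at most $3m$ vertices whose independence number is $m$ if the formula is satisfiable and less than $m$ otherwise.

Add an independent set $Y$ of $m$ new vertices joined to the whole graph, and a vertex $z_{l,a}$ joined only to $Y$. In the satisfiable case, all maximum independent sets have size $m+1$ and contain $z_{l,a}$. Otherwise $Y$ is a maximum independent set. So some minimum vertex cover contains $z_{l,a}$ if and only if the formula is unsatisfiable.

Let $\Gamma$ be the disjoint union of these $rQ$ graphs. The instance $I$ consists of two copies of $\Gamma$ and one further vertex $p_j$ for each candidate $j$, with the edge $\{z_{1,j_1},\dots,z_{r,j_r},p_j\}$ added in each copy. Then $\OPT(I)=O(Qn)$, and $(Qn)^{r-\varepsilon}=o(Q^r)$. A scheme with the stated budget therefore accepts a family that omits some $p_i$. Guess such a family with its witness, and output $i$.

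Suppose $i$ is sole. Minimum covers of the two copies that contain all $z_{l,a}$ with $a\ne i_l$, together with $p_i$, give $\OPT(I)\le2\tau(\Gamma)+1$. A cover without $p_i$ contains some $z_{l,i_l}$ in each copy, so it has size at least $2\tau(\Gamma)+2$. This contradicts $1$-safety, and Lemma~\ref{lem:elim} applies.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:elim}}
We first give a nondeterministic procedure that accepts every unsatisfiable formula $\varphi$ and rejects every formula with exactly one satisfying assignment. Put $n=|\varphi|^2$ and $t=t(n)$. Maintain a list $\mathcal P$ of assignments to a common prefix of the variables, starting from the empty assignment. For each variable in turn, extend all members in both ways. Then repeat the following step while $|\mathcal P|\ge t^2$.

Guess an $\mathbb F_2$-affine map $\chi$ from prefixes to $\{0,1\}^{\log t}$, and check that it maps $\mathcal P$ onto all $t$ values. Run the assumed algorithm on the query
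\[
\Phi(j,w)=\varphi(w)\wedge[\chi(\text{prefix of }w)=j],
\]
which has size at most $n$ when $|\varphi|$ is large. If it outputs $i$, delete $\chi^{-1}(i)$ from $\mathcal P$. If it gives no output, reject.

A suitable $\chi$ exists. For a random affine map, pairwise independence shows that the number of members sent to a given value has mean $\lambda=|\mathcal P|/t\ge t$ and variance less than $\lambda$. By Chebyshev's inequality this number is zero with probability less than $1/t$, and a union bound applies.

Each step shortens a list of length at most $2t^2$, so the running time is polynomial. At the end, accept if no member of $\mathcal P$ satisfies $\varphi$. An unsatisfiable formula is accepted on some branch. If $\varphi$ has a unique solution, the image of its prefix is sole in every query. That prefix is never deleted, so no branch accepts.

By \citet{vv}, a randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable ones, and sends a satisfiable $\varphi$ to a uniquely satisfiable formula with probability $\Omega(1/|\varphi|)$. By a union bound there is a polynomially long list of random strings that contains a successful string for every satisfiable formula of a given length. Take this list as additional advice, and accept if the procedure accepts all the resulting formulas. This places unsatisfiability in $\mathrm{NP}/\mathrm{poly}$.
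\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:selector}}\label{app:selector}
We use the construction of Section~\ref{sec:construction} and Lemmas~\ref{lem:locks}--\ref{lem:conc}, which are proved below.

\emph{Size and time.} A point consists of $\Lambda$ tests and $M$ lock vertices, so $n\le|X|\le Q^{\Lambda+1+o(1)}$. Since $t=Q^D$, inequality~\eqref{eq:rate} gives $t/|X|^{(r-2)/8}\to\infty$. Both $t$ and $|X|$ are polynomial in $n$, so all the families $E_i$ can be listed in polynomial time directly from their definition. For the rest of the proof, let $i$ be sole.

\emph{Property (S1).} If a key $T$ fits $i$, then $\Phi_T$ is satisfiable. Lemma~\ref{lem:locks}(i) gives, for each $c$, a set $S_{c,T}\subseteq W$ of density at most $1/r$ that meets every tuple of $L_c(\Phi_T)$. Let $S$ consist of the points that flag $i$, together with the other points $x$ that have $v_c\in S_{c,T_c}$ for $c=c(x,i)$. For $j\ne i$, every tuple of $E_j$ satisfies (a) or (b) with respect to the candidate $i$, so $S$ meets it.

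By Lemma~\ref{lem:conc}(i) and \eqref{eq:K}, a uniform point has $\bias_i(z)>\gamma$ with probability at most $\beta/\gamma\le\varepsilon$. None of its keys fits $i$ with probability
\[
(1-p^K)^M\le e^{-(2p)^K/\varepsilon}=e^{-1/\varepsilon}+o(1)\le\varepsilon .
\]
The lock vertices are independent of the keys and the record. Hence $S$ has density at most $1/r+2\varepsilon$.

\emph{Property (S2).} Let $A\subseteq X$ have density at least $4\varepsilon$.

\emph{Step 1: the shared keys.} For a point, let $J$ be the set of positions whose keys fit $i$. For a uniform point, $\E|J|=Mp^K\le1/\varepsilon$, so $|J|>\varepsilon^{-2}$ has probability at most $\varepsilon$. We can therefore fix a set $J$ with $|J|\le\varepsilon^{-2}$, and keys $(T_c)_{c\notin J}$, conditioned on which $A$ has density at least $3\varepsilon$. Under this conditioning a point has three independent parts:
\[
v=(v_c)_{c\notin J},\qquad y=(T_c,v_c)_{c\in J},\qquad z .
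\]
The tests in $y$ are independent with law $\mu_i$. All lock vertices and the record $z$ are uniform.

\emph{Step 2: their lock vertices.} For at least an $\varepsilon$ fraction of the values of $v$, the section of $A$ at $v$ has density at least $2\varepsilon$. For $c\notin J$ the circuit $\Phi_{T_c}$ is unsatisfiable, because $T_c$ does not fit the only live candidate. Lemma~\ref{lem:locks}(ii) gives $v^1,\dots,v^r$ whose sections $A_1,\dots,A_r$ have density at least $2\varepsilon$ and which satisfy
\begin{equation}\label{eq:shared}
(v^1_c,\dots,v^r_c)\in L_c(\Phi_{T_c})\qquad\text{for all }c\notin J .
\end{equation}

\emph{Step 3: the private keys and the records.} Put $B_l(y)=\{z:(y,z)\in A_l\}$, and call $y$ \emph{good for $l$} if $B_l(y)$ has density at least $\varepsilon$. A random $y$ is good for $l$ with probability at least $\varepsilon$. Draw $y^1,\dots,y^r$ independently, and then draw $z^1,\dots,z^r$ from their keys as in Lemma~\ref{lem:relay}.

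With probability at least $\varepsilon^r$, each $y^l$ is good for $l$. Since $z^l\sim\nu_i$ is independent of $y^l$, Lemma~\ref{lem:conc}(ii) and Markov's inequality give
\[
\Pr\big[y^l\text{ is good for }l\text{ and }\dist(z^l,B_l(y^l))>\gamma\big]\le\frac{3\beta}{\gamma\sqrt\varepsilon}.
\]
By \eqref{eq:K}, these $r$ events have total probability at most $\varepsilon^r/2$. So for large $n$ there is an outcome in which the conclusion of Lemma~\ref{lem:relay}(ii) holds and each $z^l$ is within distance $\gamma$ of some $\tilde z^l\in B_l(y^l)$. Let $x^l\in A$ be the point formed by the shared keys and $(v^l,y^l,\tilde z^l)$.

\emph{Step 4: the tuple lies in $E_i$.} Let $j\ne i$ be flagged by none of $x^1,\dots,x^r$. By \eqref{eq:lip},
\[
\sum_l\bias_j(z^l)\le3r\gamma=\frac{3}{50r}<\frac1{16r}.
\]
By Lemma~\ref{lem:relay}(ii), no $x^l$ has a key at a position in $J$ that fits $j$. Some key does fit $j$, since $j$ is not flagged. The keys outside $J$ are shared, so $c(x^l,j)$ is the same position $c\notin J$ for all $l$, and it holds the same key. Condition (b) now follows from \eqref{eq:shared}.
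\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:locks}}
\emph{One lock.} We first show the following for each $\alpha\in(0,1)$. There is a constant $d\ge1$ such that, whenever $|W|$ exceeds a suitable polynomial in $n$, we can map $\psi$ to at most $d|W|$ tuples that satisfy (i) and, if $\psi$ is unsatisfiable, are such that every set of density at least $\alpha$ spans one of them.

Apply Fact~\ref{fact:km} with $\eta=\alpha/4$, and let $x$ be an optimal fractional vertex cover of $H$. If its value exceeds $b$, then $\psi$ is unsatisfiable, and we let $H'$ be the complete $r$-uniform hypergraph on $\lceil r/\eta\rceil$ vertices. Otherwise the support of $x$ has at most $rb$ vertices by Theorem~\ref{thm:lp}. We then let $H'$ consist of the edges inside the support, padded with isolated vertices to exactly $rb$ vertices.

If $\psi$ is satisfiable, then $\tau(H')\le b$, which is density at most $1/r$. Suppose $\psi$ is unsatisfiable and $x$ has value at most $b$. The set $Y_0=\{v:x_v\ge1/r\}$ covers $H$. Its subset $Y_1=\{v:x_v\ge1/(r-1)\}$ covers all edges that are not inside the support. From
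\[
b\ge\frac{|Y_0|}{r}+\frac{|Y_1|}{r(r-1)}\qquad\text{and}\qquad|Y_0|\ge(r-\eta)b
\]
we get $|Y_1|\le(r-1)\eta b$. Hence $\tau(H')\ge\tau(H)-|Y_1|\ge(1-\eta)rb$.

In both unsatisfiable cases, the independent sets of $H'$ thus have density at most $\alpha/4$. Fill $W$ with disjoint copies of $H'$, leaving at most $\alpha|W|/2$ further isolated vertices, and order each edge arbitrarily. Degrees remain bounded, and the claim follows.

\emph{Many locks.} Put $\alpha_1=\varepsilon$. Let $L_c$ be the map above for $\alpha=\alpha_c/4$, let $d_c$ be its constant, and put $\alpha_{c+1}=\alpha_c^2/(8d_c)\le\alpha_c$. Take $W$ large enough for all $M$ maps. We prove (ii) by induction on $|C|$, assuming only that the given set $A$ has density at least $\alpha_{\min C}$. For $C=\varnothing$ we assume only $A\ne\varnothing$, and there is nothing to prove.

Let $c=\min C$. A subset of $W$ of density at least $\alpha_c/2$ spans at least $\alpha_c|W|/4$ tuples of $L_c(\psi_c)$. Otherwise, removing one entry of each spanned tuple would leave a set of density at least $\alpha_c/4$ that spans none.

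For at least an $\alpha_c/2$ fraction of $u\in W^{C\setminus\{c\}}$, the section $\{a\in W:(a,u)\in A\}$ has density at least $\alpha_c/2$. There are at most $d_c|W|$ tuples. So one tuple $(a_1,\dots,a_r)$ is spanned by the sections at all $u$ in a set $A'$ of density at least $\alpha_c^2/(8d_c)=\alpha_{c+1}$. The induction hypothesis gives suitable $u^1,\dots,u^r\in A'$, and we take $v^l=(a_l,u^l)$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tests}}
\emph{The functions.} Put $\ell=\lceil L^{0.1}\rceil$, $m=\lceil L/\ell\rceil$, $C=2^\ell$ and $B=m^2C$. Writing $x$ in base $C$, regard it as a vector in $\{0,\dots,C-1\}^m$. A \emph{center} is a vector $a\in\{-B,\dots,B\}^m$. The integer $y_a(x)=\|x-a\|_2^2$ lies in $[0,2^\Delta]$, where
\[
\Delta=\lceil\log_2(m(B+C)^2)\rceil=O(L^{0.1}).
\]
Let $\omega=\lceil L^{0.2}\rceil$, and let $\pi_1,\dots,\pi_\omega$ be the first $\omega$ primes. A \emph{table} $\theta$ consists of arbitrary maps $\theta_u:\mathbb Z_{\pi_u}\to\mathbb Z_{2\omega}$ for $u\in[\omega]$. Define $\kappa:\mathbb Z_{2\omega}\to\{-1,0,1\}$ to be $0$ on $\{0,\dots,\Delta-1\}$ and $1$ on $\{\Delta,\dots,\omega-1\}$, and extend it by $\kappa(\phi+\omega)=-\kappa(\phi)$. The multiset $\G$ contains, for each center and each table, the function
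\[
g_{a,\theta}(x)=\kappa\Big(\sum_{u=1}^\omega\theta_u\big(y_a(x)\bmod\pi_u\big)\Big).
\]
There are $2^{m\ell+O(m\log m)}=2^{L+o(L)}$ centers. Since $\sum_u\pi_u=O(\omega^3)$, there are $2^{o(L)}$ tables. Each function has a circuit of size $\mathrm{poly}(L)$.

\emph{(i)} Adding $\omega$ to all values of $\theta_1$ negates the function. For fixed $a$ and $x$, the argument of $\kappa$ is uniform over a random table. So $p=(\omega-\Delta)/(2\omega)=\frac12-o(1)$. In particular, conditioning on $g(x)=1$ leaves the center uniform.

\emph{(ii) A pair for one center.} Given $a$, draw $\theta$ uniformly subject to $g_{a,\theta}(x)=1$. Obtain $\theta'$ by adding $1$ to every entry of every $\theta_u$, except the entry at $y_a(x)\bmod\pi_u$. This is a bijection on tables that preserves the value at $x$, so $\theta'$ has the same law as $\theta$.

Suppose $y_a(x')\ne y_a(x)$. The difference is divisible by some number $e\le\Delta$ of the primes. If $\phi$ is the argument of $\kappa$ in $g_{a,\theta}(x')$, then
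\[
g_{a,\theta'}(x')=\kappa(\phi+\omega-e)=-\kappa(\phi-e).
\]
When $\kappa(\phi)=1$ we have $\phi-e\in\{0,\dots,\omega-1\}$, so $g_{a,\theta'}(x')\le0$. Thus one function of the pair is at most $0$ at $x'$.

\emph{Two centers.} Draw $a$ uniformly, and let $a'$ be the center congruent to $2x-a$ modulo $2B+1$ in each coordinate. Then $a'$ is uniform too, and $a'=2x-a$ except with probability at most $2mC/(2B+1)\le1/m$. When $a'=2x-a$, the parallelogram law gives
\[
y_a(x')+y_{a'}(x')=y_a(x)+y_{a'}(x)+2\|x'-x\|_2^2 .
\]
So every $x'\ne x$ differs from $x$ in $y_a$ or in $y_{a'}$. The pairs for $a$ and for $a'$ form the required quadruple.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:relay}}
A \emph{fresh} list consists of new independent samples from $\mu_i$. For lists $P,R$ of equal length, let $\mix(P,R)$ consist of the tests of $R$ and the negations of the tests of $P$, in an independent uniformly random order. If all the tests of $P$ and $R$ are independent with law $\mu_i$, then $\mix(P,R)$ has the law of a slot under $\nu_i$. For every candidate $j$,
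\begin{equation}\label{eq:mix}
\mix(P,R)(j)=\tfrac12\big(R(j)-P(j)\big).
\end{equation}

\emph{Link slots.} Give each $l\in[r]$ one more fresh list $P_{0,l}$ of length $K$, and call $l$ the \emph{owner} of this list and of its $m$ keys. Enumerate these $r(m+1)\le h$ lists as $U_1,U_2,\dots$. For each consecutive pair $U_a,U_{a+1}$ in turn, choose $l_a\in[r]$ different from the owners of both lists and from $l_{a-1}$. This is possible because $r\ge4$. Put $\mix(U_a,U_{a+1})$ in link slot $a$ of $z^{l_a}$. Fill every other link slot of every record with the mix of two fresh lists.

\emph{Stage slots.} Stage slot $q$ of $z^l$ is $\mix(P_{q,l},R_{q,l})$, where both lists have length $K(r-1)^q$. For $q<s$, the list $R_{q,l}$ is fresh, and $P_{q+1,l}$ is the concatenation of the lists $R_{q,l'}$ with $l'\ne l$.

The last lists $R_{s,l}$ have length $N$ and are filled as follows. For each of the $r$ cyclic intervals $(l,l+1,l+2,l+3)$ modulo $r$, perform $N/4$ independent trials. A trial draws $\xi\in\Xi$ uniformly and draws a quadruple $(g_1,\dots,g_4)$ for $x=i(\xi)$ from Lemma~\ref{lem:tests}(ii). It then appends the four tests $(\xi,g_b)$ to the last lists of the four indices of the interval, one to each. Each index receives $N$ tests. They have law $\mu_i$ and come from distinct trials.

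\emph{(i)} Fix $l$. A list $U_a$ is used only by its owner, by $l_{a-1}$ and by $l_a$, and these indices are distinct. A list $R_{q,l'}$ with $q<s$ is used exactly once by $l$: at stage $q$ if $l'=l$, and at stage $q+1$ otherwise. Finally, $l$ receives at most one test from each trial. Hence, before negation and reordering, all the tests in the keys and the record of $l$ are independent samples from $\mu_i$. This proves (i).

\emph{(ii)} There are $rN/4$ trials, a constant number, and $|\Xi|\to\infty$. So with probability $1-o(1)$ the points $\xi$ of the trials are distinct and all the quadruples have the property in Lemma~\ref{lem:tests}(ii). Assume this, and let $j\ne i$. Write $\bar P_q$ and $\bar R_q$ for the averages of $P_{q,l}(j)$ and $R_{q,l}(j)$ over $l$.

The polynomials $i$ and $j$ agree on fewer than $D$ points. So $j(\xi)\ne i(\xi)$ in at least $rN/4-D=N/8$ trials. Each of these trials produces a test whose value at $j$ is at most $0$. The last lists contain $rN$ tests in all, so
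\begin{equation}\label{eq:last}
\bar R_s\le1-\frac1{8r}.
\end{equation}

Now suppose one of the keys fits $j$, so that $U_a(j)=1$ for some $a$. Split $\sum_l\bias_j(z^l)$ as $b_{\mathrm{link}}+\sum_qb_q$, according to the type of slot. Applying \eqref{eq:mix} along the path from $U_a$ to $P_{0,l}$ gives $P_{0,l}(j)\ge1-2b_{\mathrm{link}}$ for every $l$. Applying it to the stage slots gives $\bar R_q\ge\bar P_q-2b_q$. By construction $\bar P_{q+1}=\bar R_q$. Therefore
\[
\bar R_s\ge1-2\sum_l\bias_j(z^l).
\]
Together with \eqref{eq:last}, this gives $\sum_l\bias_j(z^l)\ge1/(16r)$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:conc}}
Write $|P|$ for the length of a slot. Since $r-1\ge3$,
\begin{equation}\label{eq:lengths}
\sum_{\text{slots }P}|P|^{-1/2}\le\frac1{\sqrt{2K}}\Big(h+\sum_{q\ge0}3^{-q/2}\Big)\le\beta .
\end{equation}

\emph{(i)} The value of a uniform test at $j$ has mean $0$ and variance at most $1$. So $\E|P(j)|\le|P|^{-1/2}$, and we sum using \eqref{eq:lengths}.

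\emph{(ii)} First let $z'$ be uniform, and put $Y=\dist(z',B)$. Changing one test in a slot $P$ changes $Y$ by at most $1/|P|$. The Efron--Stein inequality gives $\mathrm{Var}\,Y\le\sum_P1/|P|\le\beta^2$. Since $Y=0$ with probability at least $\varepsilon$, we also have $\mathrm{Var}\,Y\ge\varepsilon(\E Y)^2$. Hence $\E Y\le\beta/\sqrt\varepsilon$.

Next we couple $z'$ with $z\sim\nu_i$, treating the slots independently. Consider a slot of $z'$ of length $2a$, with $n_+$, $n_-$ and $n_0$ tests of value $1$, $-1$ and $0$ at $i$. Among the sign patterns with $a$ signs of each kind, choose uniformly one that agrees with these values in as many positions as possible. At each position of disagreement, resample the test uniformly among the tests with the required value.

By symmetry the chosen pattern is uniform. Given the pattern, the tests are independent and uniform subject to their values. The new slot therefore has the required law. The number of resampled positions is
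\[
\max(a-n_+,0)+\max(a-n_-,0)\le|n_+-n_-|+n_0,
\]
so their expected fraction is at most $(2a)^{-1/2}+(1-2p)$. The number of slots is constant, so $\E\,\dist(z,z')\le\beta+o(1)$. By the triangle inequality, for large $n$,
\[
\E\,\dist(z,B)\le\beta+o(1)+\beta/\sqrt\varepsilon\le3\beta/\sqrt\varepsilon .
\]
\hfill$\square$

\end{document}
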